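\documentclass[aps,pra,11pt,tightenlines]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bbm,braket}
\usepackage{algorithm2e}
\usepackage{hyperref}
\RestyleAlgo{ruled}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cay}{cay}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Adv}{Adv}
\DeclareMathOperator{\EX}{\mathbb{E}}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\DIST}{\textnormal{Disturbance}}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
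\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{\large Learning quantum states with small disturbance:\\ samples times disturbance scales as query complexity squared}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A learner receives copies of an unknown quantum state and has to pass each one on before the next arrives. How many copies does it need if the cumulative disturbance must stay below $D$? We answer this question for learners with unrestricted quantum memory and computation. Consider any finite family of pure or mixed states, where a mixed state's disturbance is measured on its purification, and any function of the state that is to be determined with bounded error. For every $0<D\le 1/50$, the optimal number of copies $T$ satisfies $1+TD=\Theta((1+Q)^2)$ with universal constants. Here $Q$ is the number of reflections about the purified state that are needed to compute the function from a single copy, which may be destroyed. An explicit semidefinite program gives the same quantity up to constants. For pure states, larger disturbance budgets correspond to additional copies in the query model. As an application, we show that identifying an $n$-qubit stabilizer state with fixed probability $p\in(0,1)$ costs disturbance $p\,(n-\log_2T)+O(\log n)$ when $n^{10}\le T\le 2^n$.
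\end{abstract}

\maketitle

\section{Introduction}

In this work, we study the cost of learning from quantum systems that are needed elsewhere. Copies of an unknown state arrive one by one. The learner may interact with each of them in any way, but it has to release a copy before it sees the next one, and it is charged for the damage it has done.

This setting was introduced by Lumbreras, Terekhov and Tomamichel~\cite{LTT}. For a pure qubit, they gave an adaptive sequence of $T$ projective measurements that reaches infidelity $\widetilde O(1/T)$ with cumulative disturbance $O(\log^2T)$, and they proved a lower bound $\Omega(\log T)$ for strategies of that type. The upper bound has since been extended to $O(d^3\log^2T)$ for pure states of dimension $d$~\cite{LT}; see also~\cite{Senge} on the dependence on $d$. The authors of~\cite{LTT} asked what can be achieved with other operations, such as weak measurements.

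These results treat one task and one type of measurement, while the motivating applications call for more. In key distribution and resource distillation, the system in transit is often entangled with another one, and the entanglement is what must survive. One may want a single property of a structured state instead of a full description. And if the learner is an eavesdropper, a useful lower bound has to cover every operation that she can perform. We are led to the following problem:

\begin{center}
\textit{For a given family of states and a given learning task, how many samples are needed to keep the cumulative disturbance below $D$, if the learner is limited only by quantum mechanics?}
\end{center}

Several lines of work relate information to disturbance. Fidelity trade-offs for finite ensembles~\cite{BD}, gentle tomography~\cite{BHL} and gentle measurements~\cite{AR} allow all copies to be held at once. We will see that this can change the answer drastically. Locally gentle measurements~\cite{BJS1,BJS2} act on one copy at a time without quantum memory, and they limit the damage to each copy instead of the total. Protective measurements~\cite{AAV} read an expectation value from a system that is repeatedly projected onto its original state. Nagaj, Sattath, Brodutch and Unruh~\cite{NSBU} used them to attack Wiesner's money, and suggested that the technique could be useful for tomography with several copies.

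Formally, let $\ket{\psi}$ be a purification of the unknown state on $\sA\sB$. The learner receives only $\sA$. If $\omega_t$ is the state of the $t$-th pair after its release, we set
\begin{align}\label{eq:dist}
\DIST(T):=\sum_{t=1}^T\big(1-\bra{\psi}\omega_t\ket{\psi}\big).
\end{align}
For pure states, $\sB$ is trivial and this is the disturbance of~\cite{LTT}. For mixed states, our definition also counts lost entanglement.

We compare this model with a rather different one. A \emph{query algorithm} holds the $\sA$ part of one copy of $\ket{\psi}$ for as long as it likes, and it can call the controlled reflection about $\ket{\psi}$. For pure states, this is the model of single-copy tomography~\cite{FGH} and of quantum money with a public verification oracle~\cite{Aar,AC}.

\textbf{Challenges.} The closest precedent for our results is the bomb query complexity of Lin and Lin~\cite{LL}. Their input is a bit string, and a query explodes whenever it reads a one. They proved that computing a function of quantum query complexity $Q$ with explosion probability $\delta$ takes $\Theta(Q^2/\delta)$ such queries. Their simulation treats one query at a time, and it relies on the fact that the algorithm chooses which branches of a superposition are exposed to the bomb.

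A sequential learner has no such choice. It must release a nearly intact copy in every round and in every branch, whereas a query algorithm may take its copy apart in the first step and keep it in pieces throughout. For pure states, the learner could steal one copy and obtain the reflections from the rest of the stream by density matrix exponentiation~\cite{LMR,KLL}. The theft can cost a full unit of disturbance, however long the stream is. For mixed states even this fails, since the reflection acts on a system $\sB$ that the learner never sees.

\begin{itemize}
\item \textbf{Question 1.} \textit{Can a learner with vanishing disturbance compute every function that a query algorithm can? If so, what is the optimal exchange rate between samples, disturbance and queries?}
\end{itemize}

For some families the query complexity is exponential in the number of qubits, and a short stream may force the learner to damage many copies.

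\begin{itemize}
\item \textbf{Question 2.} \textit{What does a large disturbance budget buy, and how much of it can be saved by making the stream longer?}
\end{itemize}

\section{Main results}

Our first result answers Question 1.

\begin{theorem}[informal]\label{th:informal1}
Let $f$ be a function on a finite family of pure or mixed states. Let $T_f(D)$ be the least number of copies with which a learner with quantum memory computes $f$ with bounded error and disturbance at most $D$. Let $Q(f)$ be the bounded-error query complexity of $f$, and let $\Adv(f)$ be the value of the semidefinite program~\eqref{eq:sdp}. For all $0<D\le1/50$,
\begin{align}
1+D\,T_f(D)=\Theta\big((1+Q(f))^2\big)=\Theta\big((1+\Adv(f))^2\big).
\end{align}
\end{theorem}

The formal statement is Theorem~\ref{th:law}. The constants do not depend on the dimension, on the size of the family or on $D$. Unless $Q(f)$ is below an absolute constant, the whole curve in this range of $D$ is therefore $T=\Theta(Q(f)^2/D)$. It can be computed, up to constant factors, from the list of density matrices.

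The main step is a simulation that handles all the queries at once. It has three ingredients.

\begin{enumerate}
\item \textbf{Compression.} A weak interaction $H$ with a stream of fresh copies acts on the memory as the compressed Hamiltonian $\bra{\psi}H\ket{\psi}$. This is the principle of protective measurement.
\item \textbf{Cayley transform.} We delete the queries from the algorithm, place its remaining gates on a cyclic clock, and build $H$ from the Cayley transform of the resulting unitary. Compressing this transform and then inverting it puts all the queries back (Lemma~\ref{lem:cayley}). A weakly coupled probe evolves under that inverse.
\item \textbf{Stopping rule.} The learner cannot test whether it has damaged a copy, and one accident could cause many more. We use a two-outcome measurement whose probability of ordering a stop is always at least half its probability of causing damage.
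\end{enumerate}

For the converse, we turn any learner into an algorithm with $O(1+\sqrt{TD})$ queries, using the catalyst method of Belovs and Yolcu~\cite{BY}. Both simulations work for general tasks, including estimation and tasks with quantum outputs. They also address Question 2.

\begin{theorem}[informal]\label{th:informal2}
Consider any task on a family of pure states. Let query algorithms use up $k$ spare copies, and count it as an error if they fail to return their remaining copy. For every fixed $\epsilon>0$:
\begin{enumerate}
\item[(a)] An algorithm with $Q$ queries and error $\gamma$ gives, for every $\delta\in(0,1]$, a learner with disturbance at most $k+\delta$, error at most $2\gamma+\epsilon$, and $k+O((Q+1)^2/\delta)$ copies.
\item[(b)] A learner with $T$ copies, disturbance $D$ and error $\gamma$ gives an algorithm with $O(1+\sqrt{TD})$ queries and error at most $\gamma+D/(k+1)+\epsilon$.
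\end{enumerate}
For $k=0$, both parts also hold for mixed states, and the error in (a) is at most $\gamma+\epsilon$.
\end{theorem}

These are Theorems~\ref{th:upper} and~\ref{th:lower}. Part (a) extends the attack of~\cite{NSBU} to every money scheme whose verification projects onto the note and which can be broken with a coherent verification oracle. If the bank returns valid notes, then confiscating invalid ones slows the counterfeiter at most quadratically (Corollary~\ref{cor:money}).

To compare with~\cite{LTT}, note that amplitude estimation~\cite{BHMT} learns a pure qubit to infidelity $\xi$ with $O(\xi^{-1/2})$ queries and constant confidence. Hence $O(1/(\xi D))$ copies suffice for any $D\in(0,1]$. This does not contradict the logarithmic lower bound of~\cite{LTT}, which concerns projective measurements.

In the regime of large budgets, the two simulations are precise enough to give a leading constant.

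\begin{theorem}[informal]\label{th:informal3}
Fix $p\in(0,1)$ and let $n^{10}\le T\le2^n$. The least disturbance with which a learner with quantum memory identifies every $n$-qubit stabilizer state with probability $p$ from $T$ copies is
\begin{align}
p\,(n-\log_2T)+O(\log n).
\end{align}
\end{theorem}

For $p$ close to one, each doubling of the stream thus saves about one copy. By contrast, a device that may hold $O(n)$ copies at once can run Bell sampling~\cite{Mon} coherently, record the answer and undo the computation, with exponentially small disturbance. The proof, in Section~\ref{sec:stab}, determines the query complexity of cloning stabilizer states up to a factor $O(n)$. Without an oracle, cloning them is known to take $\Theta(n)$ copies~\cite{BCM}, and the precise sample complexity of learning them is given in~\cite{CCLW}. Cloning Haar-random states with a reflection oracle is studied in~\cite{Aar,HLLZ}.

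\subsection{Outlook and open problems}

We count copies and queries, and we do not analyze gate complexity. Our lower bounds apply to all learners, but our upper bounds use quantum memory, namely the workspace of the simulated algorithm and $O(\log(Q+2))$ further qubits. A characterization for learners with classical memory remains open.

For $D\ge1$, applying Theorem~\ref{th:informal2}(b) with $k=\Theta(D)$ and then (a) loses a constant factor in the disturbance and a factor $O(D)$ in the number of copies. We do not know a characterization that avoids the second loss, and we have not treated large budgets for mixed states. We also do not know whether the additive constants in Theorem~\ref{th:informal1} can be removed, that is, whether $D\,T_f(D)=\Theta(\Adv(f)^2)$ as $D\to0$ even when $\Adv(f)$ is small.

\section{The model}\label{sec:model}

In this section we define the two models and record the basic properties of the disturbance.

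\subsection{Notation}

All Hilbert spaces are finite-dimensional. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\langle x,y\rangle$ is antilinear in $x$. Tensor factors equal to the identity are omitted. Unless stated otherwise, implied constants are universal.

We fix a known family of states $\{\rho_\theta\}_{\theta\in\Omega}$ on $\sA$, with purifications $\psi_\theta\in\sA\otimes\sB$, and we put $P_\theta=\proj{\psi_\theta}$. If all the states are pure, we call the family \emph{pure} and take $\sB$ trivial. We drop the index $\theta$ when it is fixed.

A \emph{task} is given by operators $0\le E_\theta\le\id$ on an output register. An output $\sigma$ is \emph{accepted} with probability $\Tr(E_\theta\sigma)$. Computing a function $f$ corresponds to $E_\theta=\proj{f(\theta)}$.

\subsection{Sequential learners and cumulative disturbance}

\begin{definition}
A learner with $T$ copies has a memory $\sM$ of arbitrary finite dimension. In round $t$ it receives the part $\sA_t$ of a fresh copy of $\psi_\theta$, applies a channel to $\sM\sA_t$, and releases $\sA_t$. At the end it produces its output from $\sM$. The initial memory state and all operations are independent of $\theta$. The learner has disturbance at most $D$ if~\eqref{eq:dist} is at most $D$ for every $\theta$.
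\end{definition}

For the analysis, imagine that each released pair is measured with $\{P,\id-P\}$. These tests do not affect the learner. We call a copy \emph{damaged} if it gives the outcome $\id-P$, and we let $\nu$ be the number of damaged copies. Then $\DIST(T)=\EX[\nu]$, and Markov's inequality gives
\begin{align}\label{eq:markov}
\Pr(\text{accept and }\nu\le k)\ge\Pr(\text{accept})-\frac{D}{k+1}.
\end{align}
By enlarging $\sM$, we may assume that the learner starts in a pure state $m_0$ and applies unitaries $U_t$. As long as no copy is damaged, its unnormalized state obeys
\begin{align}\label{eq:branch}
m_t\otimes\psi=PU_t(m_{t-1}\otimes\psi).
\end{align}
On this branch, a stream of fresh copies behaves exactly like one copy that is tested after every round.

\subsection{Query model}

A \emph{query circuit} acts on a control qubit $\sC$, a workspace $\sW$ and one pair $\sA\sB$. It alternates \emph{gates}, which are unitaries on $\sC\sW\sA$ that do not depend on $\theta$, with \emph{queries}
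\begin{align}
R_\theta=\id-2\Pi_\theta,\qquad \Pi_\theta=\proj{1}_{\sC}\otimes P_\theta .
\end{align}
One query between two Hadamard gates on $\sC$ performs the test $\{P,\id-P\}$ coherently. For a pure family, we can test any register of the right dimension by swapping it into $\sA$.

\begin{definition}
A query algorithm is a query circuit that starts with $\psi_\theta$ in $\sA\sB$ and with all ancillas in a fixed state. For a pure family, its workspace may also contain $k$ spare copies of $\psi_\theta$. Its output register is part of $\sW$. Its success probability $q_\theta$ is the expectation of $E_\theta\otimes P_\theta$ in its final state.
\end{definition}

Thus success includes returning the copy in $\sA\sB$. The definition of $Q(f)$ below does not impose this requirement.

\begin{definition}\label{def:complexities}
Let $\Omega$ be finite and let $f$ be a function on $\Omega$.
\begin{itemize}
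\item $T_f(D)$ is the least number of copies of a learner that has disturbance at most $D$ and outputs $f(\theta)$ with probability at least $9/10$ for every $\theta$.
\item $Q(f)$ is the least number of queries of an algorithm without spare copies that outputs $f(\theta)$ with probability at least $9/10$ for every $\theta$. The copy need not be returned.
\item $\Adv(f)$ is the minimum of $\max_\theta\Tr X_{\theta\theta}$ over positive semidefinite block matrices $(X_{\theta\theta'})_{\theta,\theta'\in\Omega}$, with blocks acting on $\sA\sB$, such that
\begin{align}\label{eq:sdp}
\Tr_{\sA}\big[X_{\theta\theta'}-(\id-2P_\theta)X_{\theta\theta'}(\id-2P_{\theta'})\big]=
\begin{cases}\Tr_{\sA}|\psi_\theta\rangle\!\langle\psi_{\theta'}|&\text{if }f(\theta)\ne f(\theta'),\\ 0&\text{otherwise.}\end{cases}
\end{align}
\end{itemize}
A minimum over the empty set is infinite.
\end{definition}

The program~\eqref{eq:sdp} is a version of the adversary bound for state conversion~\cite{LMRSS,BY}, adapted to the fact that gates cannot act on $\sB$.

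\section{Algorithm for simulating reflection queries}\label{sec:upper}

In this section we turn query algorithms into learners. We first solve a more basic problem. Let $\cC$ be a circuit with $Q$ queries, and let $F$ be a Hermitian operator on $\sW$ with $\|F\|\le1$. Define
\begin{align}\label{eq:g}
g:=\Pi\,\cC F\cC^\dagger\,\Pi .
\end{align}
Since the control qubit is fixed on $\ran\Pi$, we view $g$ as a Hermitian contraction on $\sW\otimes\ran P$. We will construct a learner that approximately applies $e^{-i\pi g/2}$ to its memory.

\subsection{Compression of a Cayley transform}

If $U$ is unitary and $\id-U$ is invertible, its Cayley transform is the Hermitian operator
\begin{align}
\cay(U):=i(\id+U)(\id-U)^{-1}=2i(\id-U)^{-1}-i .
\end{align}
The following identity is what lets us trade reflections for a compression.

\begin{lemma}\label{lem:cayley}
Let $S$ be unitary, let $\Pi$ be a projector and put $Y=(\id-2\Pi)S$. Suppose that $\id-S$ and $\id-Y$ are invertible. Then $h:=\Pi\cay(S)\Pi$ is invertible on $\ran\Pi$, and for all $u\in\ran\Pi$,
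\begin{align}
h^{-1}u=-\Pi\cay(Y)u,\qquad \|(\id-\Pi)\cay(S)u\|\le\|\cay(Y)\|\,\|hu\| .
\end{align}
\end{lemma}

\begin{proof}
Put $e=(\id-\Pi)\cay(S)u$ and $x=2(\id-S)^{-1}u=u-ihu-ie$. Then $Sx=x-2u=-u-ihu-ie$. Applying $\id-2\Pi$ gives $Yx=u+ihu-ie$, so $(\id-Y)x=-2ihu$. It follows that $x=-(\cay(Y)+i)hu$. Comparing the two expressions for $x$, we obtain
\begin{align}
\cay(Y)hu=-u+ie .
\end{align}
The two claims follow by applying $\Pi$ and $\id-\Pi$.
\end{proof}

We apply this to a clock in the style of Feynman~\cite{Fey}. Put $L=2Q+2$ and $N=2L$. The operator $\Phi=(F-i)(F+i)^{-1}$ is unitary, and $2i(\id-\Phi)^{-1}=F+i$. The circuit $\cC\Phi\cC^\dagger$ has $2Q$ queries and $2Q+1$ gates. Call these gates $S_L,\dots,S_{N-2}$ in order of application, and set $S_j=\id$ for $0\le j<L$ and for $j=N-1$. Since $R^2=\id$ and $L$ is even,
\begin{align}\label{eq:roundtrip}
M:=(RS_{N-1})\cdots(RS_1)(RS_0)=\cC\Phi\cC^\dagger .
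\end{align}
Add a clock register $\mathbb C^N$ and define
\begin{align}
S:=\sum_{j=0}^{N-1}|j+1\bmod N\rangle\!\langle j|\otimes S_j,\qquad Y:=RS,\qquad
V:=\frac1{\sqrt L}\sum_{j=0}^{L-1}(-1)^j\ket{j}\otimes\id .
\end{align}
The unitary $S$ and the isometry $V$ do not depend on $\theta$, and they act trivially on $\sB$.

\begin{lemma}\label{lem:clock}
Both $\cay(S)$ and $\cay(Y)$ exist and have norm at most $2N$. The operator $h=\Pi\cay(S)\Pi$, viewed on $\mathbb C^N\otimes\sW\otimes\ran P$, satisfies $\|h^{-1}\|\le 2N$ and
\begin{align}\label{eq:selfenergy}
V^\dagger h^{-1}V=-Lg .
\end{align}
\end{lemma}

\begin{proof}
The operator $Y^N$ is block diagonal in the clock, and each block is unitarily equivalent to $M$, hence to $\Phi$. Therefore $\|(\id-Y^N)^{-1}\|=\|F+i\|/2\le1$. From
\begin{align}\label{eq:geometric}
(\id-Y)^{-1}=(\id+Y+\dots+Y^{N-1})(\id-Y^N)^{-1}
\end{align}
we get $\|\cay(Y)\|\le\|\cay(Y)+i\|\le2N$. The same argument with $R$ replaced by $\id$, also inside $\cC$, applies to $S$. Lemma~\ref{lem:cayley} now gives $\|h^{-1}\|\le2N$.

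For $0\le l<L$, the $l$-th block of $Y^N$ is $R^lMR^l$. By~\eqref{eq:geometric}, for $0\le l\le j<L$ we have
\begin{align}
2i\bra{j}(\id-Y)^{-1}\ket{l}=2iR^j(\id-M)^{-1}R^l=R^j(\cC F\cC^\dagger+i)R^l .
\end{align}
Since $R\Pi=-\Pi$, the operator $(-1)^{j+l}\Pi\bra{j}\cay(Y)\ket{l}\Pi$ equals $g+i$ if $j>l$, and $g$ if $j=l$. By Hermiticity it equals $g-i$ if $j<l$. Summing over $j,l<L$ and dividing by $L$ gives $V^\dagger\Pi\cay(Y)\Pi V=Lg$. Equation~\eqref{eq:selfenergy} follows from Lemma~\ref{lem:cayley}.
\end{proof}

\subsection{Algorithm}

Fix an accuracy parameter $\beta\in(0,1/4]$ and a number of copies $T$, and put
\begin{align}
\kappa:=\frac{\beta}{2N},\qquad \tau:=\frac{\pi}{2\kappa^2L}=\frac{4\pi N}{\beta^2},\qquad \eta:=\frac{\tau}{T}.
\end{align}
The memory is $\sM=\sW\oplus(\mathbb C^N\otimes\sW)$, and $J_0x=(x,0)$ denotes the inclusion of the first summand. On $\sM\sA$ we define
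\begin{align}\label{eq:H}
H:=\begin{pmatrix}0&\kappa V^\dagger\\ \kappa V&\bra{1}\cay(S)\ket{1}_{\sC}\end{pmatrix},\qquad
K_0:=(\id+i\eta H)^{-1},\qquad K_1:=\id-K_0 .
\end{align}
Since $K_1=i\eta HK_0$, we have $K_0^\dagger K_0+K_1^\dagger K_1=\id$. Algorithm~\ref{alg:zeno} repeats this one measurement.

\begin{algorithm}
\caption{\textsf{Cayley--Zeno simulation}}\label{alg:zeno}
Require: circuit $\cC$, operator $F$, parameters $\beta$ and $T$, an input state on $\sW$

Place the input in the first summand of $\sM$

\For{$t=1,\dots,T$}{
Measure $\sM\sA_t$ with the Kraus operators $K_0,K_1$ of Eq.~\eqref{eq:H}

Release $\sA_t$

\If{\textnormal{the outcome is $1$}}{
Stop, and let all remaining copies pass untouched
}
}
\end{algorithm}

\subsection{Disturbance analysis}

We first study the ideal evolution under $Z:=PHP$, viewed as an operator on $\sM\otimes\ran P$. Its lower right block is $h$.

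\begin{lemma}\label{lem:ideal}
Let $x\in\sW\otimes\ran P$ be a unit vector and let $z(s)=e^{-isZ}J_0x$. Then
\begin{align}
\|z(\tau)-J_0e^{-i\pi g/2}x\|\le4\beta ,
\end{align}
and for every $s$,
\begin{align}\label{eq:leak}
\|(\id-P)Hz(s)\|\le2\beta,\qquad \|Z^2z(s)\|\le2\beta .
\end{align}
\end{lemma}

\begin{proof}
Define $Jx=(x,-\kappa h^{-1}Vx)$. By Lemma~\ref{lem:clock}, $\|J-J_0\|\le2N\kappa=\beta$ and $ZJ=\kappa^2L\,J_0g$. Hence $\|ZJ-\kappa^2L\,Jg\|\le\kappa^2L\beta$. Integrating the derivative of $e^{-i(\tau-s)Z}Je^{-is\kappa^2Lg}$ over $s\in[0,\tau]$ gives
\begin{align}
\|e^{-i\tau Z}J-Je^{-i\pi g/2}\|\le\pi\beta/2 .
\end{align}
Replacing $J$ by $J_0$ in both terms costs at most $2\beta$, which proves the first claim.

The norm $\|Zz(s)\|$ is conserved, so it equals $\|ZJ_0x\|=\kappa$. Write $z(s)=(x',u)$. The second component of $Zz(s)$ is $\kappa Vx'+hu$, so $\|hu\|\le2\kappa$. As $V$ commutes with $P$, Lemma~\ref{lem:cayley} yields
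\begin{align}
\|(\id-P)Hz(s)\|\le\|(\id-\Pi)\cay(S)u\|\le2N\cdot2\kappa=2\beta .
\end{align}
Finally, $\|Z^2z(s)\|\le\|Z\|\kappa\le(2N+\kappa)\kappa\le2\beta$.
\end{proof}

The bounds~\eqref{eq:leak} do not grow with $Q$, although our bound on $\|H\|$ does. This is why the cost of the simulation is only quadratic.

\begin{proposition}\label{prop:sim}
Put $r:=\beta\tau^2/T=16\pi^2N^2/(\beta^3T)$. For every $\theta$ and every pure input, written as a unit vector $x\in\sW\otimes\ran P$, Algorithm~\ref{alg:zeno} has disturbance at most $16r$. Its unnormalized state $y_T$ on the branch where it never stops and damages no copy satisfies
\begin{align}
\|y_T-J_0e^{-i\pi g/2}x\|\le4\beta+2\sqrt r .
\end{align}
\end{proposition}

\begin{proof}
As in~\eqref{eq:branch}, this branch is described by $y_0=J_0x$, $\varphi_t=K_0y_{t-1}$ and $y_t=P\varphi_t$. Let $\ell=1-\|y_T\|^2$. Since $K_0$ is a contraction,
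\begin{align}\label{eq:loss}
\sum_{t=1}^T\|(\id-P)\varphi_t\|^2\le\ell .
\end{align}
Put $z_t=z(t\eta)$. Using $y_{t-1}=(\id+i\eta H)\varphi_t$ and $Pz_t=z_t$, we find
\begin{align}
\langle z_t,y_t\rangle-\langle z_{t-1},y_{t-1}\rangle
&=\langle z_t-(\id-i\eta H)z_{t-1},\varphi_t\rangle\nonumber\\
&=\langle(e^{-i\eta Z}-\id+i\eta Z)z_{t-1},\varphi_t\rangle+\langle i\eta(\id-P)Hz_{t-1},(\id-P)\varphi_t\rangle .
\end{align}
By~\eqref{eq:leak}, the modulus of this is at most $\eta^2\beta+2\eta\beta\|(\id-P)\varphi_t\|$. We sum over $t$ and use the Cauchy--Schwarz inequality,~\eqref{eq:loss} and $4\beta\le1$. This gives $\operatorname{Re}\langle z_T,y_T\rangle\ge1-r-\sqrt{r\ell}$, and therefore
\begin{align}
\|z_T-y_T\|^2\le-\ell+2r+2\sqrt{r\ell}\le4r-\ell/2 .
\end{align}
Hence $\ell\le8r$ and $\|z_T-y_T\|\le2\sqrt r$. The claim about $y_T$ now follows from Lemma~\ref{lem:ideal}.

It remains to count the damage on all branches. Consider a round in which the learner has not yet stopped, and purify its memory. The joint state $y$ of the memory and the fresh copy satisfies $Py=y$, whatever happened before. Since $K_0+K_1=\id$, we have $(\id-P)K_0y=-(\id-P)K_1y$. The probability of damage in this round is thus
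\begin{align}
\|(\id-P)K_0y\|^2+\|(\id-P)K_1y\|^2\le2\|K_1y\|^2 ,
\end{align}
which is twice the probability of stopping in this round. Summing over rounds gives $\DIST(T)\le2\Pr(\text{stop})\le2\ell\le16r$.
\end{proof}

\subsection{From query algorithms to learners}

\begin{theorem}\label{th:upper}
Consider a query algorithm with $Q$ queries, $k$ spare copies and success probabilities $q_\theta$, where $k=0$ unless the family is pure. For all $\epsilon,\delta\in(0,1]$, there is a learner with
\begin{align}
T=k+O\left(\frac{(Q+1)^2}{\epsilon^5\delta}\right)
\end{align}
copies and disturbance at most $k+\delta$, whose output is accepted with probability at least $2q_\theta-1-\epsilon$. If $k=0$, then $\Pr_\theta(\textup{accept and }\nu=0)\ge q_\theta-\epsilon$.
\end{theorem}

\begin{proof}
Let $\cA$ be the circuit of the algorithm and let $x_0$ be its initial state. The learner keeps the first $k$ copies as spares and releases a fixed state in their place. This costs disturbance at most $k$.

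Let $\sW$ consist of a flag qubit together with the control qubit and workspace of $\cA$. Let $\cC$ be $\cA$ controlled on the flag. It can be realized with $Q$ queries and a new control qubit in the state $\ket1$. Before and after each query, we flip the new control unless the flag and the old control both equal one.

Let $\Lambda$ project the ancillas of $\cA$ onto their initial state, and take $F=\sigma_x\otimes\Lambda$, with $\sigma_x$ acting on the flag. Then~\eqref{eq:g} becomes
\begin{align}
g=|1\rangle\!\langle0|\otimes P\cA\Lambda P+|0\rangle\!\langle1|\otimes P\Lambda\cA^\dagger P .
\end{align}
For $x=\ket0\otimes x_0$ we have $gx=\ket1\otimes a$, where $a=P\cA x_0$. With $E=\proj1\otimes E_\theta$, this gives $\langle gx,Egx\rangle=q_\theta$. Put $w=e^{-i\pi g/2}x$.

If $k=0$, then $\Lambda P$ is the projector onto $x_0$. Thus $g$ only couples $x$ with $\ket1\otimes a$, and for $a\ne0$,
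\begin{align}
w=\cos\Big(\frac{\pi\|a\|}2\Big)\,x-i\sin\Big(\frac{\pi\|a\|}2\Big)\ket1\otimes\frac{a}{\|a\|}.
\end{align}
Since $\sin(\pi s/2)\ge s$ on $[0,1]$, we get $\langle w,Ew\rangle\ge q_\theta$. This is trivially true if $a=0$.

For general $k$, we use $|e^{-i\pi\lambda/2}+i\lambda|^2=1+\lambda^2-2\lambda\sin(\pi\lambda/2)\le1-\lambda^2$ for $\lambda\in[-1,1]$. It implies $\|w+igx\|^2\le1-\|gx\|^2$, so
\begin{align}
\|(\id-E)^{1/2}w\|\le\sqrt{\|gx\|^2-q_\theta}+\sqrt{1-\|gx\|^2}\le\sqrt{2(1-q_\theta)} .
\end{align}
Hence $\langle w,Ew\rangle\ge2q_\theta-1$.

Now run Algorithm~\ref{alg:zeno} with $\beta=\epsilon/16$ and with enough copies that $r\le\epsilon^2\delta/64$. At the end, measure which summand the memory is in, and if it is the first, return the output register. By Proposition~\ref{prop:sim}, this stage has disturbance at most $\delta$, and $\|y_T-J_0w\|\le\epsilon/2$. The branch $y_T$ alone therefore contributes at least $\langle w,Ew\rangle-\epsilon$ to the acceptance probability.
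\end{proof}

\begin{corollary}\label{cor:money}
Consider banknotes $\psi_\theta$ that are pure states, and a bank that measures $\{P_\theta,\id-P_\theta\}$, returns accepted notes and ends the interaction at the first rejection. Suppose that an algorithm with $Q$ coherent queries turns one note into two valid notes with probability $q$. For all $\epsilon,\delta\in(0,1]$, a counterfeiter with one note can do so with probability at least $q-\epsilon$, using $O((Q+1)^2/(\epsilon^5\delta))$ verifications at the bank. The probability of any rejection during these verifications is at most $\delta$.
\end{corollary}

\begin{proof}
Take $E_\theta=P_\theta$ and $k=0$ in Theorem~\ref{th:upper}. The counterfeiter runs the learner on the same note in every round and has it verified after each round. By~\eqref{eq:branch}, the branch without rejections is the branch $\nu=0$.
\end{proof}

\section{Disturbance lower bound}\label{sec:lower}

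In this section we show that every learner yields a query algorithm, so that query lower bounds become disturbance lower bounds. Testing the copy after each round would take $T$ queries. We reduce this to $O(1+\sqrt{TD})$ by exploiting that almost all the tests pass.

\subsection{Catalysts for state conversion}

For vectors $x,y\in\sK\otimes\sA\otimes\sB$, where $\sK$ is any auxiliary space, let $[x,y]:=\Tr_{\sK\sA}|x\rangle\!\langle y|$. This is an operator on $\sB$. It is unchanged when the same gate is applied to $x$ and $y$, and it is additive under direct sums of auxiliary spaces.

Let $\Delta=(\Delta_{\theta\theta'})$ be an array of operators on $\sB$. We call a family of vectors $v_\theta$ a \emph{catalyst of weight $w$} for $\Delta$ if $\|v_\theta\|^2\le w$ and
\begin{align}\label{eq:catalyst}
\Delta_{\theta\theta'}=[v_\theta,v_{\theta'}]-[(\id-2P_\theta)v_\theta,(\id-2P_{\theta'})v_{\theta'}]\qquad\text{for all }\theta,\theta' .
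\end{align}
The next two lemmas follow the method of~\cite{BY}. We include the proofs because of the inaccessible system $\sB$.

\begin{lemma}\label{lem:catalyst}
Let $x_\theta,y_\theta\in\sK\otimes\sA\otimes\sB$ be unit vectors, and suppose that the array $[x_\theta,x_{\theta'}]-[y_\theta,y_{\theta'}]$ has a catalyst of weight $w$. For every integer $Q\ge1$, a circuit with $Q$ queries maps each $x_\theta$ to within distance $2\sqrt{w/Q}$ of $y_\theta$, up to fixed ancilla states.
\end{lemma}

\begin{proof}
Let $v_\theta\in\sK'\otimes\sA\otimes\sB$ be the catalyst, and let $\{\ket b\}$ be an orthonormal basis of $\sB$. By~\eqref{eq:catalyst}, the vectors $\bra b(x_\theta\oplus(\id-2P_\theta)v_\theta)$ and $\bra b(y_\theta\oplus v_\theta)$, indexed by $(\theta,b)$, have the same Gram matrix. Hence some unitary $U$ on $(\sK\oplus\sK')\otimes\sA$ satisfies
\begin{align}
U\big(x_\theta\oplus(\id-2P_\theta)v_\theta\big)=y_\theta\oplus v_\theta\qquad\text{for all }\theta .
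\end{align}
Use the workspace $(\mathbb C^Q\otimes\sK)\oplus\sK'$. In step $j=1,\dots,Q$, make a query controlled on being in $\sK'$, and then apply $U$ to $((\ket j\otimes\sK)\oplus\sK')\otimes\sA$. With $\ket s=Q^{-1/2}\sum_j\ket j$, this circuit maps $(\ket s\otimes x_\theta)\oplus Q^{-1/2}v_\theta$ exactly to $(\ket s\otimes y_\theta)\oplus Q^{-1/2}v_\theta$. Omitting the catalyst from the input and from the target causes an error of at most $2\sqrt{w/Q}$.
\end{proof}

Given a circuit, consider the component of its state with control equal to one, just before query $t$. We write it as $u_{\theta,t}+e_{\theta,t}$, where $P_\theta u_{\theta,t}=u_{\theta,t}$ and $P_\theta e_{\theta,t}=0$.

\begin{lemma}\label{lem:balance}
Suppose that a circuit maps $x_\theta$ to $y_\theta$, and that $\sum_t\|u_{\theta,t}\|^2\le a$ and $\sum_t\|e_{\theta,t}\|^2\le b$ for all $\theta$. Then $[x_\theta,x_{\theta'}]-[y_\theta,y_{\theta'}]$ has a catalyst of weight $2\sqrt{ab}$.
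\end{lemma}

\begin{proof}
Gates preserve $[\cdot,\cdot]$, and query $t$ only changes the sign of $u_{\theta,t}$. Therefore
\begin{align}\label{eq:progress}
[x_\theta,x_{\theta'}]-[y_\theta,y_{\theta'}]=2\sum_t\big([u_{\theta,t},e_{\theta',t}]+[e_{\theta,t},u_{\theta',t}]\big).
\end{align}
For any $\alpha>0$, the vectors $v_\theta=\bigoplus_t(\alpha u_{\theta,t}+\alpha^{-1}e_{\theta,t})$ give this same expression in~\eqref{eq:catalyst}. They satisfy $\|v_\theta\|^2\le\alpha^2a+\alpha^{-2}b$. Take $\alpha^2=\sqrt{b/a}$, or take $v_\theta=0$ if $ab=0$.
\end{proof}

\subsection{Sequential learner as a query algorithm}

\begin{theorem}\label{th:lower}
Consider a learner with $T$ copies and disturbance at most $D$. Let $k\ge0$ be an integer, where $k=0$ unless the family is pure. For every $\epsilon\in(0,1]$, there is a query algorithm with $k$ spare copies and at most $1+16\sqrt{TD}/\epsilon^2$ queries such that
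\begin{align}
q_\theta\ge{\Pr}_\theta(\textup{accept and }\nu\le k)-\epsilon\qquad\text{for all }\theta .
\end{align}
\end{theorem}

\begin{proof}
We first build a circuit with $T$ queries. In round $t$ it applies the learner's unitary $U_t$ to $\sM\sA$, tests $\sA\sB$ coherently, and stores the result in a new qubit. If the test fails and a spare copy is left, it swaps $\sA$ with that spare. If the test fails and no spare is left, it does nothing further, and the control of all later queries stays in $\ket0$.

After a passed test or a replacement, $\sA\sB$ holds $\psi_\theta$ and is uncorrelated with everything else. Up to the $(k+1)$-st failure, the circuit thus reproduces the learner together with the tests of Section~\ref{sec:model}. Its success probability is at least $\Pr_\theta(\text{accept and }\nu\le k)$.

During a test the control is in $\ket+$. Hence $\|u_{\theta,t}\|^2\le1/2$, and $\|e_{\theta,t}\|^2$ is half the probability that test $t$ is performed and fails. Lemma~\ref{lem:balance} applies with $a=T/2$ and $b=D/2$, and gives a catalyst of weight $\sqrt{TD}$. Apply Lemma~\ref{lem:catalyst} with $Q=1+\lfloor16\sqrt{TD}/\epsilon^2\rfloor$. The final state changes by at most $\epsilon/2$, so the success probability changes by at most $\epsilon$.
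\end{proof}

Together with~\eqref{eq:markov}, Theorems~\ref{th:upper} and~\ref{th:lower} prove Theorem~\ref{th:informal2}.

\section{Optimal trade-off for small disturbance}\label{sec:law}

We now combine the two simulations to prove our main result.

\begin{theorem}\label{th:law}
For every finite family of pure or mixed states, every function $f$ and every $D\in(0,1/50]$, the three quantities
\begin{align}
1+D\,T_f(D),\qquad(1+Q(f))^2,\qquad(1+\Adv(f))^2
\end{align}
are within a universal constant factor of one another.
\end{theorem}

\begin{proof}
Write $Q=Q(f)$. We prove four inequalities, each of which is trivial if its right-hand side is infinite.

\emph{Step 1: $D\,T_f(D)=O((1+Q)^2)$.} Run an optimal algorithm, copy its answer to a new register, and run the algorithm backwards. The final state has amplitude at least $9/10$ on the initial state tensored with $\ket{f(\theta)}$. We thus have an algorithm with $2Q$ queries and $q_\theta\ge0.81$. By Theorem~\ref{th:upper}, a learner is correct with probability at least $0.8$, using $O((1+Q)^2/\delta)$ copies and disturbance $\delta$. Repeat it a constant number $j$ of times on consecutive blocks, with $\delta=D/j$, and output the most frequent answer. For a suitable $j$, this gives
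\begin{align}\label{eq:goodlearner}
\text{error}\le\frac1{256},\qquad\text{disturbance}\le D,\qquad T=O\big((1+Q)^2/D\big).
\end{align}

\emph{Step 2: $Q=O(1+\sqrt{D\,T_f(D)})$.} Run an optimal learner three times and take the majority. The error is at most $0.028$ and the disturbance is at most $3D\le0.06$. By~\eqref{eq:markov}, the answer is correct and $\nu=0$ with probability at least $0.912$. Apply Theorem~\ref{th:lower} with $k=0$ and $\epsilon=0.01$.

\emph{Step 3: $Q=O(1+\Adv(f))$.} Let $\cost(\Delta)$ be the least weight of a catalyst for $\Delta$. Put $\Psi_{\theta\theta'}=[\psi_\theta,\psi_{\theta'}]$, let $I_{\theta\theta'}$ be the indicator of $f(\theta)\ne f(\theta')$, and write $\circ$ for the entrywise product. The positive semidefinite block matrices are exactly those of the form $X_{\theta\theta'}=\Tr_{\sK}|v_\theta\rangle\!\langle v_{\theta'}|$. Comparing~\eqref{eq:sdp} with~\eqref{eq:catalyst} shows that
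\begin{align}
\Adv(f)=\cost(I\circ\Psi).
\end{align}
For $x_\theta=\ket0\otimes\psi_\theta$ and $y_\theta=\ket{f(\theta)}\otimes\psi_\theta$, we have $[x_\theta,x_{\theta'}]-[y_\theta,y_{\theta'}]=(I\circ\Psi)_{\theta\theta'}$. The claim follows from Lemma~\ref{lem:catalyst}.

\emph{Step 4: $\Adv(f)=O(1+Q)$.} We remove the errors by an entrywise multiplication, in the spirit of~\cite{LMRSS}. The cost has the following properties.
\begin{itemize}
\item It is subadditive, by taking direct sums of catalysts.
\item It satisfies $\cost(-\Delta)=\cost(\Delta)$, by replacing $v_\theta$ with $(\id-2P_\theta)v_\theta$.
\item For a Gram matrix $G(s)_{\theta\theta'}=\langle s_{\theta'},s_\theta\rangle$, we have $\cost(G(s)\circ\Delta)\le\max_\theta\|s_\theta\|^2\cost(\Delta)$, by replacing $v_\theta$ with $s_\theta\otimes v_\theta$.
\item It is lower semicontinuous, since the matrices $X\ge0$ of bounded trace form a compact set.
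\end{itemize}
Say that a scalar matrix has \emph{factor} $\lambda$ if entrywise multiplication by it multiplies costs by at most $\lambda$. The matrix $I$ has factor $2$, because it is the all-ones matrix minus the Gram matrix of the vectors $\ket{f(\theta)}$.

Take a learner as in~\eqref{eq:goodlearner}, with an arbitrarily small disturbance $\delta$ in place of $D$. Consider the $T$-query circuit from the proof of Theorem~\ref{th:lower}, with $k=0$. Its final state $y_\theta$ is within $\sqrt\delta$ of the branch $m_\theta\otimes\psi_\theta$ in which all tests pass. Hence $\Delta_{\theta\theta'}:=\Psi_{\theta\theta'}-[y_\theta,y_{\theta'}]$ satisfies
\begin{align}\label{eq:approx}
\cost(\Delta)\le\sqrt{T\delta}=O(1+Q),\qquad
\Delta_{\theta\theta'}=\big(1-G(m)_{\theta\theta'}\big)\Psi_{\theta\theta'}+O(\sqrt\delta).
\end{align}
Let $c_\theta$ be the component of $m_\theta$ with the correct answer, so that $\|m_\theta-c_\theta\|\le1/16$ and $I\circ G(c)=0$. Put $s^\pm_\theta=\alpha(m_\theta+c_\theta)\pm\alpha^{-1}(m_\theta-c_\theta)$ with $\alpha^2=1/32$. Then $\|s_\theta^\pm\|^2\le1/2$ and
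\begin{align}
G(m)-G(c)=\tfrac14\big(G(s^+)-G(s^-)\big).
\end{align}
It follows that $\Gamma:=I\circ G(m)=I\circ(G(m)-G(c))$ has factor $1/2$ and entries of modulus at most $1/4$. By the geometric series, the matrix $\Xi_{\theta\theta'}:=I_{\theta\theta'}/(1-\Gamma_{\theta\theta'})$ has factor $4$. By~\eqref{eq:approx}, the array $\Xi\circ\Delta$ has cost $O(1+Q)$ and equals $I\circ\Psi+O(\sqrt\delta)$ entrywise. Let $\delta\to0$ and use lower semicontinuity.
\end{proof}

\section{Large disturbance for stabilizer states}\label{sec:stab}

In this section the family consists of all $n$-qubit stabilizer states. We use the following known facts. There are $2^n\prod_{j=1}^n(2^j+1)$ such states, and the Clifford group acts transitively on them~\cite{AG}. Each is an equal-weight superposition over an affine subspace of $\mathbb F_2^n$, with relative phases that are powers of $i$~\cite{DD}. Any of them can be identified from $O(n)$ copies with failure probability exponentially small in $n$~\cite{Mon}. Finally, a known success probability $\phi>0$ can be raised to exactly one by $O(1/\sqrt\phi)$ rounds of amplitude amplification~\cite{BHMT}.

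\subsection{Cloning with reflection queries}

Let $1\le K\le n$. A \emph{$K$-cloner} is a query algorithm that receives $K$ copies of $\psi$ in total and has $K+1$ designated registers at the end. Its fidelity is the probability that all these registers pass the test for $\psi$. We call it \emph{exact} if the fidelity is one for every $\psi$.

\begin{lemma}\label{lem:amplify}
If a $K$-cloner with $Q$ queries has fidelity $\phi>0$ on average over uniformly random $\psi$, then there is an exact $K$-cloner with $O((Q+n)/\sqrt\phi)$ queries.
\end{lemma}

\begin{proof}
Prepare a register in the uniform superposition of all Clifford unitaries $U$, taken up to phase. Controlled on it, apply $U$ to the inputs, conjugate each query by $U$, and apply $U^\dagger$ to the outputs. By transitivity, the fidelity is now $\phi$ for every $\psi$. The reflections about the initial state and about the successful subspace cost $O(n)$ queries each, since we can test the registers one by one, apply a phase and undo the tests. Exact amplitude amplification completes the proof.
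\end{proof}

\begin{lemma}\label{lem:cloning}
For $1\le K\le n$, the least number of queries of an exact $K$-cloner is $\Omega(2^{(n-K)/2})$ and $O(n2^{(n-K)/2})$.
\end{lemma}

The lower bound uses the inner-product adversary method of~\cite{AC}. The upper bound uses symmetries of tensor powers of stabilizer states of the kind studied in~\cite{GNW}.

\begin{proof}
\emph{Lower bound.} Choose a uniformly random ordered pair $(\psi,\psi')$ of stabilizer states with $|\langle\psi,\psi'\rangle|^2=1/2$. If $\psi=\ket{0^n}$, then $\psi'$ is uniform among the states $(\ket{0^n}+i^j\ket x)/\sqrt2$ with $x\ne0^n$ and $j\in\mathbb Z_4$. By Clifford symmetry, for any fixed $\psi$ and any vector $e$ with $P_\psi e=0$,
\begin{align}
\EX_{\psi'}\|P_{\psi'}e\|^2=\frac{\|e\|^2}{2(2^n-1)}\le2^{-n}\|e\|^2 .
\end{align}
As in~\eqref{eq:progress}, query $t$ changes the inner product between the runs on $\psi$ and $\psi'$ by at most $2\|P_{\psi'}e_{\psi,t}\|+2\|P_\psi e_{\psi',t}\|$. The mean of this is at most $4\cdot2^{-n/2}$. In an exact cloner, the modulus of the inner product falls from $2^{-K/2}$ to at most $2^{-(K+1)/2}$. This takes $\Omega(2^{(n-K)/2})$ queries.

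\emph{Upper bound.} By Lemma~\ref{lem:amplify}, it suffices to reach average fidelity $\Omega(2^{K-n})$ without queries. Consider the states
\begin{align}\label{eq:phase}
\psi=2^{-n/2}\sum_{x\in\{0,1\}^n}i^{\sum_jb_jx_j+2\sum_{j<l}b_{jl}x_jx_l}\ket x,\qquad b_j\in\mathbb Z_4,\ b_{jl}\in\mathbb Z_2 .
\end{align}
They are $2^{n(n+3)/2}$ distinct stabilizer states, which is a fraction $\prod_{j=1}^n(1+2^{-j})^{-1}>2/5$ of the total. Label the basis states of several copies by binary matrices with one row per copy. In a tensor power of~\eqref{eq:phase}, the phase of a matrix depends only on the Hamming weights of its columns modulo $4$ and on their inner products modulo $2$.

Let $\cV=\{v\in\mathbb F_2^K:|v|\equiv1\bmod4\}$, where $|v|$ is the Hamming weight. Then
\begin{align}
|\cV|=2^{K-2}+2^{K/2-1}\sin(\pi K/4)\ge2^{K-3}.
\end{align}
For $v\in\cV$, define an injective linear map $L_v:\mathbb F_2^K\to\mathbb F_2^{K+1}$ by
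\begin{align}
L_vc:=\big(c+(v\cdot c)\,v,\ v\cdot c\big).
\end{align}
If $v\cdot c=0$, the weight is unchanged. If $v\cdot c=1$, then $|L_vc|\equiv|c|+|v|-2+1\equiv|c|$ modulo $4$. So $L_v$ preserves weights modulo $4$. It also preserves inner products, because $|c+c'|\equiv|c|+|c'|+2\,c\cdot c'$ modulo $4$. Since $v\cdot v=1$, its image is the hyperplane orthogonal to $(v,0)$.

If a $K\times n$ matrix $X$ has rank $K$, then the column space of $L_vX$ is this hyperplane. Thus $L_vX$ determines both $v$ and $X$, and
\begin{align}
\ket X\mapsto|\cV|^{-1/2}\sum_{v\in\cV}\ket{L_vX}
\end{align}
is an isometry on the span of the rank-$K$ matrices. The cloner checks whether the rank is $K$ and, if so, applies this isometry. For a state of the form~\eqref{eq:phase}, the matrices $X$ and $L_vX$ carry the same phase. The overlap of this branch with $\psi^{\otimes(K+1)}$ is therefore
\begin{align}
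\sqrt{|\cV|\,2^{-n}}\;\Pr(\operatorname{rank}X=K)\ge\tfrac14\,2^{(K-3-n)/2},
\end{align}
where $X$ is uniformly random and we used $\prod_{j\ge1}(1-2^{-j})>1/4$. Squaring and averaging over $\psi$ gives the required fidelity.
\end{proof}

\subsection{Disturbance as a function of the number of copies}

\begin{theorem}\label{th:stab}
Fix $p\in(0,1)$. Let $D_p(n,T)$ be the infimum of the disturbance over all learners with $T$ copies that identify every $n$-qubit stabilizer state with probability at least $p$. For all sufficiently large $n$ and all $n^{10}\le T\le2^n$,
\begin{align}
\big|D_p(n,T)-p\,(n-\log_2T)\big|=O(\log n).
\end{align}
\end{theorem}

\begin{proof}
\emph{Upper bound.} Start from $K\in\{1,\dots,n\}$ copies. Apply the exact $j$-cloners of Lemma~\ref{lem:cloning} for $j=K,\dots,n$, and then apply the $n$-cloner $O(n)$ more times. Keep one copy in $\sA$ and identify $\psi$ from the others. This algorithm has $K-1$ spare copies, $O(n^22^{(n-K)/2})$ queries and exponentially small error.

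Theorem~\ref{th:upper}, with $\delta=1$ and $\epsilon=1/n$, turns it into a learner with disturbance at most $K$ and error at most $2/n$. The learner uses at most $C_1n^92^{n-K}$ copies, for a universal $C_1\ge1$. Choose
\begin{align}
K=\lceil n-\log_2T+\log_2(C_1n^9)\rceil ,
\end{align}
which lies in $\{1,\dots,n\}$ under our assumptions. Run this learner with probability $p/(1-2/n)$, and otherwise leave all copies untouched. The answer is correct with probability at least $p$, and the disturbance is at most $pK+O(1)$.

\emph{Lower bound.} Consider a learner with disturbance $D$. We may assume $D\le n$, since otherwise there is nothing to prove. Let $\psi$ be uniformly random, and suppose that for some $k\in\{0,\dots,n-1\}$,
\begin{align}\label{eq:suppose}
\Pr(\text{correct and }\nu\le k)\ge2/n .
\end{align}
Theorem~\ref{th:lower}, with $\epsilon=1/n$, gives an algorithm with $k+1$ copies in total and $O(n^2\sqrt{nT})$ queries that identifies $\psi$ with average probability at least $1/n$. By preparing $k+2$ copies of its answer, we obtain a $(k+1)$-cloner of average fidelity at least $1/n$. Lemma~\ref{lem:amplify} makes it exact with $O(n^3\sqrt T)$ queries. Lemma~\ref{lem:cloning} then implies $2^{n-k-1}\le C_2n^6T$, for a universal $C_2\ge1$.

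Now take $k=\lfloor n-\log_2(C_2n^6T)\rfloor-2$. If $k<0$, then $n-\log_2T=O(\log n)$ and the lower bound is trivial. Otherwise~\eqref{eq:suppose} must fail for this $k$, so $\Pr(\nu>k)\ge p-2/n$. We conclude that
\begin{align}
D\ge\EX[\nu]\ge(p-2/n)(k+1)\ge p\,(n-\log_2T)-O(\log n).
\end{align}
\end{proof}

\end{document}
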